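# Optimal Conditional Mutual Information Bounds for Meta Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mutual information (CMI) bound of Rezazadeh, Jose, Durisi and Simeone controls the average meta-generalization gap, for $N$ tasks and $M$ samples per task, by a sum of two square roots. We replace this sum by the square root of a sum, with the best possible constant. For every $N$ and $M$, we also find the exact leading term of the worst-case gap at small information. We then characterize the full trade-off between training loss, generalization loss and the two CMI terms, up to an additive $\log(M+1)$ in the CMI of the base-learner. A further bound separates what the meta-learner reveals about tasks from what it reveals about samples. For base-learners such as empirical risk minimization, the latter is divided by $NM$ instead of $N$. This bound is optimal up to a universal constant, and it can improve on earlier bounds, including evaluated ones, by a factor of order $\sqrt M$.

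## I. Introduction

A meta-learner uses data from $N$ tasks, drawn from a common environment [1], to choose a hyperparameter $U$. A base-learner then combines $U$ with $M$ samples of a new task to produce a model $W$. We study the average meta-generalization gap $\Delta$, the expected amount by which the test loss on the new task exceeds the training loss on the observed tasks.

Jose and Simeone [2] bounded $\Delta$ through mutual information. Rezazadeh *et al.* [3] brought the CMI method of Steinke and Zakynthinou [4] to this problem. They draw a meta-supersample $\tilde Z$, and select the training tasks with random bits $R$ and the training samples with random bits $S$. For losses in $[0,1]$, their main theorem is

$$
\Delta\le\sqrt{\frac{2I(U;R,S|\tilde Z)}{N}}+\frac1N\sum_{i=1}^N\sqrt{\frac{2I(W_i;S_i|\tilde Z,R_i)}{M}}. \tag{1}
$$

*Related Work:* Hellström and Durisi [5, Cor. 1] reduced the first CMI in (1) to $I(U;R|\tilde Z,S)$. They also proved individual-sample bounds based on the evaluated CMI, which observes loss values instead of models. Wen *et al.* [6] developed these further. Both papers also state bounds in which the entire CMI is divided by $NM$. Section V gives a counterexample to those particular statements. In federated learning, where one model serves all clients without adaptation, sample information is known to be divided by $NM$ [7], [8].

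*Contributions:* Bound (1) adds the worst case over environments to the worst case within a task. We show that the two levels share one variance budget, so the two worst cases cannot occur together. This gives the first two bounds of Theorem 1. Its third bound gives the $NM$ scaling for base-learners that adapt to the task, with an explicit dependence on their sensitivity. Theorem 2 gives a matching lower bound for each of the three. Theorem 3 identifies the best possible bound, as $M$ grows, at all values of the training loss and the CMI terms.

Several tools come from earlier work. Second moments of loss differences are used in [9], and binary Jensen–Shannon divergences in [10]. Our bounded-differences step is the argument for nonlinear losses in [4], [11], and conditioning on the tasks alone appears in [8]. Our reduction to two task types is in the spirit of [12], and uses the known positive definiteness of the Jensen–Shannon kernel [13]. A PAC-Bayes bound with a single square root appears in [14]. There, the sum of the divergences is multiplied by a factor of order $1/N+1/M$, whereas here each information term keeps its own denominator.

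## II. Problem Definition

Logarithms are natural. The loss $\ell(w,z)$ takes values in $[0,1]$, and losses in $[a,b]$ are covered by rescaling.

*Base-learner:* A task $\tau$ specifies a data distribution $P_{Z|T=\tau}$. We write $L_\tau(w)$ for the expected loss of $w$ under this distribution, and $L_D(w)$ for its average loss on a data set $D$ of size $M$. The base-learner is a kernel $P_{W|D,U}$, with mean training loss
$$\widehat L_D(u)=\mathbb E_{P_{W|D,U=u}}[L_D(W)].$$

We say that it has *sensitivity* $\kappa$ if $|\widehat L_D(u)-\widehat L_{D'}(u)|\le\kappa/M$ for all $u$ and all $D,D'$ differing in one sample. Every base-learner has sensitivity $M$. Empirical risk minimization (ERM) over any class that depends on $u$ has sensitivity $1$. A uniformly $\delta$-stable base-learner has sensitivity $1+M\delta$. We set
$$\rho=\min\{1,\kappa^2/M\}.$$

*Meta-learner:* Tasks $T_1,\dots,T_N$ are i.i.d. from $P_T$, and $D_i$ consists of $M$ i.i.d. samples of task $T_i$. The meta-learner is a kernel $P_{U|D_1,\dots,D_N}$. Let $(T,D)$ be an independent new task with its data set, and let $W\sim P_{W|D,U}$. Define
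$$
p=\frac1N\sum_{i=1}^N\mathbb E[\widehat L_{D_i}(U)],\qquad q=\mathbb E[\widehat L_D(U)],\qquad r=\mathbb E[L_T(W)].
$$
Thus $p$ is the average meta-training loss, $r$ is the average meta-generalization loss, and $\Delta=r-p$.

## III. The CMI Framework

### A. Meta-Supersample and Information Terms

Following [3], draw $2N$ independent tasks $\tilde T=(T_{i,k})$, where $i\in[N]$ and $k\in\{0,1\}$. For each task, draw an $M\times2$ array $\tilde Z_{i,k}$ of i.i.d. samples. These arrays form $\tilde Z$. For $s\in\{0,1\}^M$, the data set $D_{i,k}(s)$ takes entry $s^j$ from row $j$ of $\tilde Z_{i,k}$.

Let $R\in\{0,1\}^N$ and $S=(S_1,\dots,S_N)\in\{0,1\}^{N\times M}$ consist of independent uniform bits. A bar denotes the complement. The meta-learner receives the data sets $D_{i,R_i}(S_i)$. The model $W_i$ is trained on $D_{i,\bar R_i}(S_i)$ with hyperparameter $U$. From now on, $W=W_1$, $T=T_{1,\bar R_1}$ and $\tilde Z'=\tilde Z_{1,\bar R_1}$.

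Our bounds use four normalized information terms:
$$
x=\frac{I(U;R|\tilde Z,S)}N,\quad y=\frac{I(W;S_1|\tilde Z')}M,\quad \alpha=\frac{I(U;R|\tilde T)}N,\quad \beta=\frac{I(U;S|\tilde Z,R)}N.
$$
The selectors are independent of $(\tilde T,\tilde Z)$, and $\tilde T-\tilde Z-(U,R,S)$ is a Markov chain. The chain rule therefore gives
$$
\alpha\le x,\qquad \max\{x,\alpha+\beta\}\le\frac{I(U;R,S|\tilde Z)}N,\qquad y\le\frac{I(W_i;S_i|\tilde Z,R_i)}M. \tag{2}
$$
The last inequality holds for every $i$, because the law of $(W_i,S_i,\tilde Z_{i,\bar R_i})$ does not depend on $i$. Hence our upper bounds remain valid with the terms of (1).

### B. Pairs

A *pair* consists of random variables $X,Y$ that are conditionally independent given some $V$, and a uniform bit $B$ independent of $(V,X,Y)$. Put $O_B=X$ and $O_{\bar B}=Y$. The *information* of the pair is
$$\mathcal I=I(B;V,O_0,O_1)=\mathbb E[J(P_{X|V},P_{Y|V})],$$
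where $J(P,Q)$ is the Jensen–Shannon divergence between $P\otimes Q$ and $Q\otimes P$. For $f,g\in[0,1]$, we write $J(f,g)$ for $J(\mathrm{Ber}(f),\mathrm{Ber}(g))$. Let
$$\phi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),$$
so that $t^2/2\le\phi(t)\le t^2$ on $[-1,1]$. With $A=f(1-g)$ and $A'=g(1-f)$,
$$
J(f,g)=(A+A')\,\phi\Big(\frac{A'-A}{A+A'}\Big), \tag{3}
$$
which is read as $0$ when $A+A'=0$.

The meta-supersample contains three families of pairs.

1. *Environment pairs*, $i\in[N]$. Here $V=U$ and $B=R_i$. Run the base-learner independently on $D_{i,R_i}(S_i)$ and $D_{i,\bar R_i}(S_i)$, and let $X_i,Y_i$ be the two realized training losses. Their means average to $p$ and $q$. The average information is at most $x$.

2. *Within-task pairs*, $j\in[M]$. Here $V=(W,T)$ and $B=S_1^j$. The variables are the losses $\ell_j,\ell_j'$ of $W$ on the selected and unselected entries of row $j$ of $\tilde Z'$. Their means average to $q$ and $r$. The average information is at most $y$.

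3. *Task-identity pairs*, $i\in[N]$. Here $V=U$ and $B=R_i$. The variables are $F(U,T_{i,R_i})$ and $F(U,T_{i,\bar R_i})$, where $F(u,\tau)$ is the mean of $\widehat L_D(u)$ over a fresh data set from $\tau$. Their means average to a number $p'$ and to $q$. The average information is at most $\alpha$.

The independence requirements hold because the joint law of the selected and unselected objects does not depend on $(R,S)$, and the unselected ones are fresh draws. The information bounds follow from data processing and from $\sum_kI(B_k;O)\le I((B_k)_k;O)$ for independent bits $B_k$. For the second family we also use $I(S_1;W,T,\tilde Z')=My$, which holds because $U$ is independent of $(S_1,T,\tilde Z')$.

## IV. Optimal CMI-Based Bounds on $\Delta$

### A. Main Results

Let $\theta=1-1/M$ and
$$
\Phi_M(x,y)=\max_{0\le\eta\le1}\Big\{\sqrt{x(1-\theta\eta)}+\sqrt{y\eta}\Big\}=
\begin{cases}\sqrt{x+\frac{M}{M-1}\,y}&\text{if }My<(M-1)^2x,\\[3pt] \sqrt{x/M}+\sqrt y&\text{otherwise.}\end{cases}
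$$

**Theorem 1.** *The following hold for every task environment, meta-learner and base-learner.*

*(a) We have*
$$|\Delta|\le\sqrt{2(x+y)}. \tag{4}$$
*If $x+y\le1/2$, the stronger inequality $\phi(|\Delta|)\le x+y$ holds.*

*(b) We have*
$$|\Delta|\le2\sqrt{p(1-p)}\,\Phi_M(x,y)+4\Phi_M(x,y)^2. \tag{5}$$

*(c) If the base-learner has sensitivity $\kappa$, then*
$$|\Delta|\le\sqrt{2(\alpha+y)}+\sqrt{2\rho\beta}. \tag{6}$$

The proof is in Appendix C. By (2), bound (4) is never larger than (1) or [5, Cor. 1], and it is strictly smaller when $x,y>0$. For $x=y$ and large $M$, the leading term of (5) is asymptotically at most half of either earlier bound. For ERM base-learners, (6) reads
$$
|\Delta|\le\sqrt{\frac{2I(U;R|\tilde T)}N+\frac{2I(W;S_1|\tilde Z')}M}+\sqrt{\frac{2I(U;S|\tilde Z,R)}{NM}} .
$$

For the lower bounds, fix $N$ and $M$. A list of values is *attainable* if, along some sequence of learning problems, the losses converge to their listed values and each information term has limit superior at most its listed value.

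**Theorem 2.** *Let $N$ be arbitrary.*

*(a) For $M=1$ and every $d\in[0,1]$, the values $\Delta=d$ and $x=y=\phi(d)/2$ are attainable.*

*(b) Let $M\ge1$, $p_0\in(0,1)$ and $x_0,y_0>0$. As $\epsilon\downarrow0$, there are attainable values $p=p_0+O(\epsilon)$, $x=\epsilon^2x_0+O(\epsilon^3)$, $y=\epsilon^2y_0+O(\epsilon^3)$ and*
$$\Delta=2\sqrt{p_0(1-p_0)}\,\Phi_M(\epsilon^2x_0,\epsilon^2y_0).$$

*(c) Let $M\ge1$, $\kappa\ge1$ and $\alpha,\beta,y\ge0$. These information values are attainable, with sensitivity $\kappa$, together with a gap*
$$\Delta\ge\tfrac19\min\big\{1,\sqrt{\alpha+\rho\beta+y}\big\}.$$

The proof is in Appendix D. Part (a) shows that the constant in (4) and the function $\phi$ are best possible among bounds that hold for all $M$. Part (b) shows that the leading term of (5) is exact for each $M$. Part (c) matches (6), whose right-hand side is at most $2\sqrt{\alpha+\rho\beta+y}$.

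We next describe the trade-off when the information is not small. For $(\mu,\nu,q_0,q_1,r_0,r_1)\in[0,1]^6$, consider the point
$$
\Big((1-\mu)q_0+\mu q_1,\ \ (1-\nu)r_0+\nu r_1,\ \ J(\mu,\nu),\ \ (1-\nu)J(q_0,r_0)+\nu J(q_1,r_1)\Big). \tag{7}
$$
It describes a problem with two task types, where type $c$ has training loss $q_c$ and test loss $r_c$. Type 1 has frequency $\mu$ among observed tasks and $\nu$ among new tasks. Let $\mathcal R$ be the convex hull of the points (7), enlarged by allowing the last two coordinates to increase. This closed convex set depends on neither $N$ nor $M$.

**Theorem 3.** *Every meta-learning problem satisfies*
$$\Big(p,\ r,\ x,\ y+\frac{\log(M+1)}M\Big)\in\mathcal R.$$
*Conversely, for all $N$ and $M$, every $(p,r,x,y)\in\mathcal R$ is attainable. This remains true if $x$ and $y$ are replaced by the normalized terms of (1).*

The proof is in Appendix E.

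### B. Inequalities for Pairs

Theorem 1 rests on two propositions. The first bounds the gap of a pair by an affine function of either of its means. When it is applied at both levels, the terms involving $q$ cancel.

**Proposition 1.** *Let $\lambda\in\mathbb R$ satisfy $\Lambda:=\log\cosh\lambda\le1$, and let $m=\tanh\lambda$. Every pair with values in $[0,1]$ satisfies*
$$\lambda\,\mathbb E[Y-X]\le\mathcal I+\tfrac\Lambda2\big(1+m(1-2\,\mathbb EX)\big), \tag{8}$$
$$\lambda\,\mathbb E[Y-X]\le\mathcal I+\tfrac\Lambda2\big(1+m(2\,\mathbb EY-1)\big). \tag{9}$$

*Proof:* See Appendix A.

The second proposition is the shared variance budget. Define
$$\Sigma_1=\frac1N\sum_i\mathbb E(Y_i-X_i)^2,\qquad\Sigma_2=\frac1M\sum_j\mathbb E(\ell_j'-\ell_j)^2,$$
and put $e_1=\sqrt{2x\Sigma_1}$, $e_2=\sqrt{2y\Sigma_2}$ and $e_*=e_1+e_2$.

**Proposition 2.** *We have $|\Delta|\le e_*$ and*
$$\max\{\Sigma_2,\ \Sigma_1+\theta\Sigma_2\}\le2p(1-p)+2e_*.$$

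*Proof:* See Appendix B.

## V. Examples

*A gain of order $\sqrt M$:* Let there be a single task, with samples uniform on $[K]$. Fix $1\le\gamma\le\sqrt M$ and $0\le\epsilon\le1/\gamma$. The meta-learner outputs independent signs $U(z)$, $z\in[K]$, with mean $\epsilon$ at meta-training samples and mean $0$ elsewhere. Let $H$ be the average of these signs over a data set. The base-learner outputs $W=(1-\sin\gamma H)/2$, and the loss is $\ell(w,z)=w$. This base-learner has sensitivity $\gamma$.

Let $K\to\infty$. The entries of $\tilde Z$ are distinct with probability tending to one. Since the selectors have bounded entropy, the complementary event contributes $o(1)$ to any CMI conditioned on $\tilde Z$. By (2) and (3), the limiting values are
$$\alpha=y=0,\qquad\beta=M\phi(\epsilon)/2\le M\epsilon^2/2,\qquad r=1/2.$$

On an observed data set, $\mathbb E\exp(\mathrm i\gamma H)=(\cos a+\mathrm i\epsilon\sin a)^M$ in the limit, where $a=\gamma/M\le1$. The modulus is at least $\cos^Ma\ge1-Ma^2/2\ge1/2$. The argument $M\arctan(\epsilon\tan a)$ lies between $\gamma\epsilon$ and $\gamma\epsilon\tan1<\pi/2$. Hence
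$$\Delta\ge\tfrac14\sin(\gamma\epsilon)\ge\gamma\epsilon/5. \tag{10}$$

Take $\gamma=1$ and $\epsilon=M^{-1/2}$. Then (6) gives $\Delta\le M^{-1/2}$, which is within a factor $5$ of the true gap.

Now pass each loss value through the map $v\mapsto\frac12\big(1-\sin(\sqrt M\arcsin(1-2v))\big)$. This produces the losses of the case $\gamma=\sqrt M$, whose gap is at least $1/5$ by (10). So a valid bound that cannot increase under such processing is at least $1/5$ on the original problem. This applies to (1), to [5, Cor. 1], and, by data processing, to the evaluated bounds [5, Thms. 1 and 2]. On other problems, evaluated bounds may be smaller than ours.

*The whole CMI cannot be divided by $NM$:* In their arXiv versions, [5, Cor. 2] and the full-sample case of [6, Thm. 4] assert that $|\Delta|\le\sqrt{2I/(NM)}$. Here $I$ is the CMI between the learners' outputs and all selectors.

Let $\tau$ be uniform on $[0,1]$, and let every sample of task $\tau$ equal $\tau$. Let $W=U$ be the list of meta-training samples, and let $\ell(w,z)=\mathbf 1\{z\notin w\}$. Then $\Delta=1$ and $I=N\log2$, so the assertion fails for $M\ge2$. The reason is that the $M$ samples of a task share the single selector $R_i$. This example does not affect the individual-sample bounds in those papers.

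## VI. Conclusion

Treating the two levels of meta-learning jointly gives CMI bounds with optimal constants. The sensitivity of the base-learner determines, up to a universal constant, how much the meta-learner's sample information can contribute to the gap. The exact trade-off at fixed $M$ remains open: we have determined it to first order in the information, and globally up to $\log(M+1)/M$ in $y$.

## Appendix A: Proof of Proposition 1

Replace $O_0,O_1$ by independent Bernoulli variables with these means. Data processing gives $\mathcal I\ge\mathbb E[J(f,g)]$, where $f=\mathbb E[X|V]$ and $g=\mathbb E[Y|V]$. The other terms in (8) and (9) are affine in $(f,g)$, so it suffices to treat constant $f$ and $g$.

Take $A,A'$ as in (3). If $A+A'=0$, then $f=g$ and the claim is clear. Otherwise put $t=(A'-A)/(A+A')$, so that $g-f=(A+A')t$.

Let $\mathsf D$ be the relative entropy of $\mathrm{Ber}(\frac{1+t}2)$ with respect to $\mathrm{Ber}(\frac{1+m}2)$, and let
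$$\mathsf C=\tfrac12\sqrt{(1+t)(1+m)}+\tfrac12\sqrt{(1-t)(1-m)}\le1.$$
Expanding $\mathsf D$ gives $\lambda t-\phi(t)=\Lambda-\mathsf D$. By Jensen's inequality and $\Lambda\le1$,
$$\mathsf D\ge-\log\mathsf C^2\ge1-\mathsf C^2\ge\Lambda(1-\mathsf C^2).$$
Thus $\lambda t-\phi(t)\le\Lambda\mathsf C^2$. Multiplying by $A+A'$ gives
$$
\lambda(g-f)-J(f,g)\le\frac\Lambda2\Big(\sqrt{g(1-f)(1+m)}+\sqrt{f(1-g)(1-m)}\Big)^2.
$$
Cauchy–Schwarz with the unit vector $(\sqrt g,\sqrt{1-g})$ bounds the square by $1+m(1-2f)$. With the unit vector $(\sqrt{1-f},\sqrt f)$, it bounds the square by $1+m(2g-1)$. ∎

## Appendix B: Proof of Proposition 2

Let $B$ be a uniform bit, $O$ any observation, and $G=(-1)^Bh(O)$ with $h$ bounded. For $t=\mathbb E[(-1)^B|O]$ we have $I(B;O)=\mathbb E\phi(t)\ge\mathbb Et^2/2$. Hence
$$|\mathbb EG|=|\mathbb E[t\,h(O)]|\le\sqrt{2I(B;O)\,\mathbb EG^2}. \tag{11}$$
For a pair, (11) applies to $Y-X$ multiplied by any bounded function of $(V,X,Y)$ that is symmetric in $X,Y$.

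In the rest of this proof, $\mathbb E$ also averages over $i$, over $j$, and over $k\ne j$. By (11) and Cauchy–Schwarz, $|q-p|\le e_1$ and $|r-q|\le e_2$. Thus $|\Delta|\le e_*$.

*Bound on $\Sigma_2$.* Let $h_j=\mathbb E[\ell_j|W,T]$ for each fixed $j$. Conditional independence gives $\mathbb E[\ell_j\ell_j']=\mathbb Eh_j^2+\mathbb E[h_j(\ell_j'-\ell_j)]$, and $\mathbb Eh_j^2\ge q^2$. Therefore
$$
\Sigma_2\le q+r-2\mathbb E[\ell_j\ell_j']\le2q(1-q)+\mathbb E[(1-2h_j)(\ell_j'-\ell_j)]. \tag{12}
$$
The last expectation is at most $e_2$ by (11). Also $q(1-q)\le p(1-p)+e_1$. This proves the bound on $\Sigma_2$.

*Bound on $\Sigma_1+\theta\Sigma_2$.* Let $f_i=\mathbb E[X_i|U]$ for each fixed $i$. As above, $\mathbb E[X_iY_i]\ge p^2+\mathbb E[f_i(Y_i-X_i)]$. Hence
$$\Sigma_1\le2\mathbb EY_i^2-2p^2-\mathbb E[(Y_i-X_i)(X_i+Y_i+2f_i)].$$
Since $Y_i$ has the law of $\frac1M\sum_j\ell_j$, we have $\mathbb EY_i^2\le q/M+\theta\,\mathbb E[\ell_j\ell_k]$. Terms multiplied by $\theta$ are absent when $M=1$. Moreover, $\mathbb E[\ell_j\ell_j']=\mathbb E[\ell_jL_T(W)]=\mathbb E[\ell_j\ell_k']$.

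Combining these facts with the first inequality in (12) gives
$$
\Sigma_1+\theta\Sigma_2\le2p(1-p)+\mathbb E[(Y_i-X_i)(2-X_i-Y_i-2f_i)]+\theta\,\mathbb E[(1-2\ell_j)(\ell_k'-\ell_k)].
$$
In the first expectation, the weight is symmetric and lies in $[-2,2]$. This expectation is therefore at most $2e_1$.

For the second, let $O=(W,T,\tilde Z')$. Apply (11) to the bit $S_1^k$ and the observation $(O,S_1^j)$, which determines $\ell_j$. Han's inequality [15] states that the average of $H(S_1^j,S_1^k|O)$ over $j\neq k$ is at least $\frac2MH(S_1|O)$. Consequently, the average of
$$I(S_1^k;O,S_1^j)\le I(S_1^j,S_1^k;O)$$
is at most $2y$. The second expectation is thus at most $\sqrt2\,e_2$, which completes the proof. ∎

## Appendix C: Proof of Theorem 1

*(a)* Average (9) over the environment pairs and (8) over the within-task pairs:
$$\lambda(q-p)\le x+\tfrac\Lambda2\big(1+m(2q-1)\big),\qquad\lambda(r-q)\le y+\tfrac\Lambda2\big(1+m(1-2q)\big).$$
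Adding these gives
$$\lambda\Delta\le x+y+\log\cosh\lambda\qquad\text{whenever }\log\cosh\lambda\le1. \tag{13}$$
Taking $\lambda=\Delta$ and using $\log\cosh\lambda\le\lambda^2/2$ proves (4).

If $0<x+y\le1/2$, choose $d>0$ with $\phi(d)=x+y$. Since $\phi(0.92)>1/2$, we have $d<0.92$. Then $\lambda=\operatorname{artanh}d$ satisfies $\log\cosh\lambda=-\frac12\log(1-d^2)<1$ and $\phi(d)+\log\cosh\lambda=\lambda d$. Using (13) with $\pm\lambda$ gives $|\Delta|\le d$. The case $x+y=0$ follows from (4).

*(b)* Let $\Gamma=2p(1-p)+2e_*$ and $\Phi=\Phi_M(x,y)$. By Proposition 2, there is $\eta\in[0,1]$ with $\Sigma_2=\eta\Gamma$ and $\Sigma_1\le(1-\theta\eta)\Gamma$. Hence
$$e_*^2\le2\Gamma\Phi^2=4\Phi^2\big(p(1-p)+e_*\big).$$
Solving this quadratic inequality gives $e_*\le2\sqrt{p(1-p)}\,\Phi+4\Phi^2$.

*(c)* The proof of (4), with task-identity pairs in place of environment pairs, gives $|r-p'|\le\sqrt{2(\alpha+y)}$. To bound $p'-p$, define
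$$g_i(s)=\widehat L_{D_{i,R_i}(\bar s)}(U)-\widehat L_{D_{i,R_i}(s)}(U).$$
Given $(U,T_{i,R_i})$, the set $D_{i,R_i}(\bar S_i)$ is a fresh sample from that task. So $p'-p=\frac1N\sum_i\mathbb E[g_i(S_i)]$.

Fix $(U,\tilde Z,R)$ and let $s$ be uniform. Then $g_i(s)$ has mean zero, lies in $[-1,1]$, and changes by at most $2\kappa/M$ when one bit is flipped. Hoeffding's lemma and McDiarmid's moment-generating-function bound give $\mathbb E_s\exp(\lambda g_i(s))\le\exp(\rho\lambda^2/2)$ for all $\lambda$. The Donsker–Varadhan inequality now yields
$$|\mathbb E[g_i(S_i)]|\le\sqrt{2\rho\,I(S_i;U,\tilde Z,R)}.$$
These information terms sum to at most $N\beta$. By concavity, $|p'-p|\le\sqrt{2\rho\beta}$. ∎

## Appendix D: Proof of Theorem 2

*A general construction.* Take a distribution on a finite set of types $c$, with numbers $q_c,r_c\in[0,1]$. Let $Q$ be the law of $(c,b_1,\dots,b_M)$, where the $b_j$ are i.i.d. $\mathrm{Ber}(q_c)$ given $c$. Let $P$ be any other law on the same set, and write $\hat b=\frac1M\sum_jb_j$. We claim that
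$$
p=\mathbb E_P\hat b,\qquad r=\mathbb E_Qr_c,\qquad x=J(P,Q),\qquad y=\mathbb E_QJ(q_c,r_c) \tag{14}
$$
are attainable with sensitivity $1$.

Let tasks $\tau$ be uniform on $[K]$. A sample of task $\tau$ is $(\tau,\xi)$, with $\xi$ uniform on $[K]$. The hyperparameter consists of a type $c(\tau)$ and a row of bits $b(\tau,\cdot)$ for each task, drawn independently across tasks:

- For an unobserved task, the type has its law under $Q$, and the bits are i.i.d. $\mathrm{Ber}(q_c)$.
- For an observed task, the type and the bits at its $M$ training samples have law $P$. The remaining bits are i.i.d. $\mathrm{Ber}(q_c)$.

If the meta-training set repeats a task or a sample, all tasks are treated as unobserved.

The base-learner reads the type $c$ of the task of its first sample. It outputs $c$ and a binary table on $[K]^2$. The table copies $b$ at the training samples and has fresh $\mathrm{Ber}(r_c)$ entries elsewhere. The loss at $z$ is the table entry at $z$. The training loss is the average of $b$ over the data set, so the sensitivity is $1$.

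As $K\to\infty$, all tasks and samples in $\tilde Z$ are distinct with probability tending to one. As in Section V, we may compute on this event. The limits of $p$ and $r$ are then immediate.

Given $(\tilde Z,S)$, the types and the bits at the selected positions of the $i$th two tasks have law $P\otimes Q$ or $Q\otimes P$, according to $R_i$. Given these statistics, the rest of $U$ is independent of $R$. Hence $x\to J(P,Q)$.

Given $(\tilde Z,R_i)$, the type in $W_i$ is independent of $S_i$. Given also this type, each of the $M$ sample pairs independently contributes $J(q_c,r_c)$. Hence $I(W_i;S_i|\tilde Z,R_i)/M\to\mathbb E_QJ(q_c,r_c)$. Together with (2), this proves the claim.

If $P$ and $Q$ differ only in the law of the type, then on the same event the conditional law of $U$ does not depend on $S$. In that case,
$$\beta\to0,\qquad I(U;R,S|\tilde Z)/N\to J(P,Q). \tag{15}$$

*(a)* Use one type, with $q_c=1/2$ and $r_c=(1+d)/2$. Under $P$, let $b_1\sim\mathrm{Ber}((1-d)/2)$. Then apply (3) and (14).

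*(b)* Let $\eta$ be the maximizer in $\Phi_M(x_0,y_0)$. It is positive because $y_0>0$. Put $v=p_0(1-p_0)$, and take $c\sim\mathrm{Ber}(p_0)$ and $q_c=p_0+\sqrt{1-\eta}\,(c-p_0)$. Then
$$\mathbb E_Q[q_c(1-q_c)]=v\eta,\qquad\operatorname{Var}_Q\hat b=v(1-\eta)+v\eta/M=v(1-\theta\eta).$$
For small $\sigma_1,\sigma_2>0$, set $dP/dQ=1-\sigma_1(\hat b-p_0)$ and $r_c=q_c+\sigma_2q_c(1-q_c)$.

In general, suppose that $dP/dQ=1+\sigma h$, with $h$ bounded and $\mathbb E_Qh=0$. The posterior mean of $(-1)^B$ is $\sigma(h(O_0)-h(O_1))/2+O(\sigma^2)$. Since $\phi(t)=t^2/2+O(t^4)$, it follows that $J(P,Q)=\sigma^2\mathbb E_Qh^2/4+O(\sigma^3)$.

Applying this expansion at both levels of (14) gives
$$x=\tfrac14\sigma_1^2v(1-\theta\eta)+O(\sigma_1^3),\qquad y=\tfrac14\sigma_2^2v\eta+O(\sigma_2^3).$$
Also $p=p_0-\sigma_1v(1-\theta\eta)$ and $r=p_0+\sigma_2v\eta$. The claim follows on taking
$$\sigma_1=2\epsilon\sqrt{\frac{x_0}{v(1-\theta\eta)}},\qquad\sigma_2=2\epsilon\sqrt{\frac{y_0}{v\eta}}.$$

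*(c)* We use one information term at a time, with the other two tending to zero.

- For $\alpha$, put $d=\min\{1,\sqrt\alpha\}$. Use types $c\in\{0,1\}$ with $q_c=r_c=c$. Let $P$ and $Q$ differ only in the probability of type 1, which is $(1-d)/2$ under $P$ and $1/2$ under $Q$. By (2), (14) and (15), the gap $d/2$ is attainable.
- For $y$, put $d=\min\{1,\sqrt y\}$. Use one type, with $P=Q$, $q_c=1/2$ and $r_c=(1+d)/2$. The gap is again $d/2$.
- For $\beta$, use the first example of Section V with $\gamma=\min\{\kappa,\sqrt M\}$ and $\epsilon=\min\{1/\gamma,\sqrt{\beta/M}\}$. By (10), the gap is at least $\frac15\min\{1,\sqrt{\rho\beta}\}$.

One of $\alpha$, $y$ and $\rho\beta$ is at least a third of their sum, and $5\sqrt3<9$. ∎

## Appendix E: Proof of Theorem 3

*Reduction to two types.* We first show that, for any laws $P,Q$ of $\omega=(\omega_1,\omega_2)\in[0,1]^2$,
$$\big(\mathbb E_P\omega_1,\ \mathbb E_Q\omega_2,\ J(P,Q),\ \mathbb E_QJ(\omega_1,\omega_2)\big)\in\mathcal R. \tag{16}$$
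Rounding $\omega$ to a fine grid does not increase the third coordinate, and changes the others arbitrarily little. Since $\mathcal R$ is closed, we may assume finitely many atoms $a$, each with $P_a+Q_a>0$.

Consider the compact polytope of weights $\pi_a\ge0$ with $\sum_a\pi_aP_a=\sum_a\pi_aQ_a=1$. Replace $(P,Q)$ by the reweighted laws $(\pi P,\pi Q)$. Three coordinates of (16) are linear in $\pi$. The remaining one is
$$J(\pi P,\pi Q)=\log2-\frac12\sum_{a,b}\pi_a\pi_b\,k(P_aQ_b,P_bQ_a),$$
where
$$k(s,t)=(s+t)\log(s+t)-s\log s-t\log t=\int_0^\infty\frac{(1-e^{-sz})(1-e^{-tz})}{z^2}\,dz.$$
The two expressions agree because both vanish on the axes and have mixed derivative $1/(s+t)$. The integral shows that $k$ is a positive semidefinite kernel.

By homogeneity, $k(P_aQ_b,P_bQ_a)=Q_aQ_b\,k(P_a/Q_a,P_b/Q_b)$, and this entry is zero if $Q_aQ_b=0$. The matrix of these entries is therefore positive semidefinite, so $J(\pi P,\pi Q)$ is concave in $\pi$.

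Write $\pi\equiv1$ as a convex combination of vertices of the polytope. Each vertex has at most two nonzero coordinates, and so gives a point of the form (7). Averaging these points reproduces the three linear coordinates of (16). By concavity, the average of their third coordinates is at most $J(P,Q)$. This proves (16).

*Converse.* For a task and a data set from it, run the base-learner and replace its $M$ training losses by independent Bernoulli bits with those means. Let $\omega_1$ be the average of these bits, and let $\omega_2$ be the population loss of the model on that task.

Let $P_{i,U}$ and $Q_U$ be the conditional laws of $\omega$ given $U$, for the $i$th observed task and for a new task. These define pairs with selectors $R_i$. Therefore
$$\sum_i\mathbb E[J(P_{i,U},Q_U)]\le I(R;U,\tilde Z,\tilde T,S)=Nx.$$

On the new task, randomize all $2M$ losses on $\tilde Z'$ in the same way. Call the training bits $b_j$ and the test bits $b_j'$. Revealing the resulting array adds no information about $S_1$ beyond $(W,T,\tilde Z')$. Revealing $\omega_1$ as well adds at most $\log(M+1)$.

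Put $V=(W,T,\omega_1)$. Given $V$, the bit $b_j'$ is $\mathrm{Ber}(\omega_2)$ and independent of $b_j$. Also, $S_1$ is independent of $(V,b_j,b_j')$. These are again pairs, so
$$
My+\log(M+1)\ge\sum_j\mathbb E\big[J(\mathbb E[b_j|V],\omega_2)\big]\ge M\,\mathbb E[J(\omega_1,\omega_2)].
$$
The last step uses $\frac1M\sum_j\mathbb E[b_j|V]=\omega_1$ and the convexity of $J(\cdot,g)$, which follows from the joint convexity of the Jensen–Shannon divergence.

Apply (16) to $(P_{i,U},Q_U)$ and average over $i$ and $U$. The first two coordinates average to $p$ and $r$. The last two average to at most $x$ and $y+\log(M+1)/M$. This proves the first assertion.

*Attainability.* Each point (7) is attainable by (14), using two types and laws $P,Q$ that differ only in the type frequency. By (15) and the computation preceding it, the terms of (1) have the same limits.

For a convex combination, let the meta-learner choose the component at random and record the choice in $U$. Let the base-learner copy the choice into $W$. The choice is independent of $(\tilde Z,R,S)$, so the losses and the information terms are the corresponding averages. ∎
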